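\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Rates of estimation for multi-reference alignment\\ with a soft bandlimit}
\author{Claude}
\date{Autonomous unpublished manuscript}

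\begin{document}
\maketitle

\begin{abstract}
We consider continuous multi-reference alignment for signals whose power
spectrum is comparable to $\exp(-(k/K)^\gamma)$, instead of being cut off at
frequency $K$. The case $\gamma=2$ is the B-factor envelope of cryo-electron
microscopy. These signals are determined by their bispectrum, and under a hard
cutoff the bispectrum is minimax optimal in high noise. We show that this
optimality is lost for every $\gamma>1$: any method of moments of fixed order
eventually misses the minimax rate by a power of the sample size $N$. We
determine the high-noise minimax risk as a function of $K$, $N$ and the noise
level $\sigma$, up to constant factors when $N$ is polynomial in $\sigma$, and
also the best risk attainable from moments of order at most $m$. For $\gamma=2$
and any fixed noise level, the latter is $N^{-(m-1)/m+o(1)}$, whereas the
minimax risk is $N^{-1}\exp((1+o(1))\sqrt{2\log N\log\log N})$. For
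$\gamma\leq 1$ it is $N^{-1/2+o(1)}$, and the bispectrum attains this exponent.
\end{abstract}

\tableofcontents

\section{Introduction}

In multi-reference alignment (MRA), a signal must be recovered from many noisy
copies, each rotated by an unobserved random angle. The model is studied mainly
as a tractable version of reconstruction in cryo-electron microscopy (cryo-EM).
In its continuous form, the signal is a mean-zero function on the circle with
Fourier coefficients $\theta_1,\theta_2,\ldots\in\C$. Each of $N$ copies is
rotated uniformly at random and observed in white noise of variance $\sigma^2$.
The loss is the squared distance to the nearest rotation of the true signal.

A central conclusion of this literature is that three moments suffice in high
noise. A bandlimited signal with no vanishing Fourier coefficient is determined
by its power spectrum and bispectrum, and inverting them gives the optimal risk
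$\sigma^6/N$ \citep{perry,bandeira}. \citet{dou} showed that the conclusion holds
uniformly in the dimension. For signals with $|\theta_k|\asymp k^{-\beta}$ up to
a bandlimit $K$, where $0\leq\beta<1/2$, they proved that the high-noise minimax
risk is of order $K^{4\beta}\sigma^6/N$ and that bispectrum inversion attains it.

Spectra in cryo-EM do not stop at a bandlimit. They are damped by a Gaussian
envelope, whose width is reported as the B-factor \citep{rosenthal}. One step in
the lower bound of \citet[Lemma C.3]{dou} is sensitive to this difference. It
observes that a moment of order $m$ involving a frequency of order $K$ must
involve a second frequency of order at least $K/m$. Under a power law, the
powers at these two frequencies differ by at most a polynomial in $m$, which is
harmless. Under a Gaussian envelope, the ratio of the powers at $k/m$ and $k$ is
unbounded in $k$. This leads to the question of the present paper:
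\emph{does the bispectrum remain optimal when the hard cutoff is replaced by a
soft one?}

It does not, and neither does any other fixed number of moments. We study signals
with $|\theta_k|^2\asymp\exp(-(k/K)^\gamma)$ for all $k\geq1$. The flat class of
\citet{dou} is the formal limit $\gamma\to\infty$. For the Gaussian envelope,
the results read as follows.

\begin{Theorem*}[Informal]
Let $\gamma=2$.
\begin{enumerate}[(a)]
\item (High noise) If $\sigma^2\geq K$ and $N\gtrsim\sigma^6\log K$, the minimax
risk is
\[N^{o(1)}\cdot K\inf_{d\geq3}\left(\frac{\sigma^{2d}}{NK^{d-2}}\right)^{(d-1)/d}.\]
If $N$ exceeds a suitable power of $K$, the best risk attainable from empirical
moments of order at most $m$ is given by the same formula with $3\leq d\leq m$.
\item (Fixed noise) For any fixed $K$ and $\sigma>0$, the minimax risk is
\[\frac1N\exp\Big((1+o(1))\sqrt{2\log N\log\log N}\Big),\]
while moments of order at most $m$ give $N^{-(m-1)/m+o(1)}$.
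\end{enumerate}
\end{Theorem*}

\noindent Section \ref{sec:results} gives the precise statements, for all
$\gamma>1$. For polynomial sample sizes they identify the risks in (a) up to
constant factors.

The index $d$ in (a) is the order of the moment that controls the rate. If
$\sigma^2>K$ and $N=K^2(\sigma^2/K)^t$, then $d=3$ attains the infimum for
$t\leq12$, and each $d\geq4$ attains it for $d(d-1)\leq t\leq d(d+1)$. So every
order takes its turn as $N$ grows, however large the noise is. For fixed $K$ the
first change comes only at $N\approx\sigma^{24}$. When $\sigma^2=K$, the minimax
risk is $K^3N^{-1+o(1)}$ throughout, whereas the term $d=3$ equals
$K(K^2/N)^{2/3}$.

The mechanism is simple. To learn $\theta_k$, one compares the observed
coefficient $y_k$ with a reference that rotates in the same way, such as a
product $y_{j_1}\cdots y_{j_n}$ with $j_1+\cdots+j_n=k$. The bispectrum takes
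$n=2$. When $\gamma>1$, the signal power of the product is largest for equal
frequencies, where it is $\exp(-n^{1-\gamma}(k/K)^\gamma)$. The noise cost of
an extra factor does not depend on $k$, but the gain grows with $k$. When
$\gamma\leq1$, splitting a frequency gains nothing in the exponent. We show that
the fixed-noise risk is then $N^{-1/2+o(1)}$, so the exponent of $N$ jumps from
$1/2$ to $1$ at $\gamma=1$.

The lower bound for moment methods is information-theoretic. It applies to every
function of the empirical moments, regardless of how they are weighted or
inverted.

\subsection{Further related literature}

For fixed finite-dimensional models, the low-SNR likelihood is governed by the
lowest moments that identify the signal \citep{katsevich,fan}. \citet{balanov}
show that a suitably weighted method of moments then matches the leading
asymptotic efficiency of maximum likelihood. Our results show that this picture
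fails for a natural infinite-dimensional class when $N$ is large. Moments of high
order are also needed in \citet{bandeira}, but there the reason is that Fourier
coefficients vanish and the bispectrum does not identify the signal.
\citet{romanov} study high-dimensional MRA for signals with a flat spectrum.

Without a bandlimit, \citet{bigot} obtained minimax rates when the shifts have a
known density with nonvanishing Fourier coefficients, which excludes uniform
rotations. \citet{alghattas} and \citet{little} prove upper bounds for functional
versions of MRA and of multi-target detection under polynomial Fourier decay. We
know of no earlier minimax rate for the classes considered here.

Our estimator is a form of frequency marching \citep{barnett,bendory}. The
closest procedure is that of \citet{kreymer}, who correlate $y_k$ with a posterior
mean of $e^{\ii k\alpha}$ computed from the lower frequencies. They prove
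consistency for a fixed bandlimit, where the leading term of their update is the
bispectrum. We use a polynomial in place of the posterior mean. Polynomials of
the same form appear as coefficients of holomorphic multiplicative chaos
\citep{najnudel}. The unrestricted lower bound follows the chi-squared expansion
of \citet{bandeira} and the phase hypercube of \citet{dou}. For moment methods we
represent the score of a statistic by Gaussian integration by parts, an idea
from Malliavin calculus used in statistics by \citet{gobet}.

\subsection{Outline}

Section \ref{sec:results} defines the model and states the results. Section
\ref{sec:prelim} collects estimates for convolution powers of the envelope.
Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and
Section \ref{sec:eval} evaluates the resulting rates. The lemmas are proved in the
appendices.

\subsection{Notation}

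We write $\ii=\sqrt{-1}$, $a\wedge b=\min(a,b)$,
$\langle a,b\rangle=\sum_k a_k\overline{b_k}$, and $\|\cdot\|$ for the
$\ell_2$ norm. The Frobenius norm is $\|\cdot\|_F$. For a sequence $\lambda$ on
$\Z$, $\lambda^{*n}$ is its $n$-fold convolution. For a multi-index $\nu$, we set
$|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and $z^\nu=\prod_jz_j^{\nu_j}$.
Whenever $k$ is a frequency, $x$ denotes $k/K$. Unless stated otherwise,
constants $C,c>0$ and those implicit in $\asymp$ depend only on the parameters
$\gamma,A,c_0$ below, and may change from line to line.

\section{Model and main results}\label{sec:results}

For $\theta=(\theta_k)_{k\geq1}\in\ell_2$, let
$g(\alpha)\theta=(e^{\ii k\alpha}\theta_k)_{k\geq1}$. We observe
\[y^{(i)}=g(\alpha^{(i)})\theta+\sigma\eps^{(i)},\qquad i=1,\ldots,N.\]
The angles $\alpha^{(i)}$ are uniform on $[-\pi,\pi)$, the real and imaginary
parts of the $\eps_k^{(i)}$ are standard normal, and all these variables are
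independent. The loss is
$L(\hat\theta,\theta)=\min_\alpha\|\hat\theta-g(\alpha)\theta\|^2$. This is the
sequence model of \citet{dou} with the bandlimit removed.

Fix $\gamma>0$ and $A\geq1$. For an integer $K\geq2$, define
\[\rho_k^2=e^{-|k/K|^\gamma},\qquad
\Theta_\gamma=\big\{\theta:\rho_k\leq|\theta_k|\leq A\rho_k
\text{ for all }k\geq1\big\},\qquad
\MM=\inf_{\hat\theta}\sup_{\theta\in\Theta_\gamma}\E_\theta L(\hat\theta,\theta).\]
The class and the noise level are known.

An \emph{$(m,D)$-moment estimator} splits the samples into at most $D$ disjoint
batches, chosen in advance. It then outputs an arbitrary function of the batches'
empirical moments of order at most $m$ in the real and imaginary parts of
$y_1,\ldots,y_D$. Let $\MM_{m,D}$ be the minimax risk over these estimators.
Bispectrum inversion is an example with $m=3$. Some upper bound on $D$ is needed
for this to be a restriction, since $N$ batches would return the raw data.

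The rates are expressed through the sequences
\begin{equation}\label{eq:defs}
\lambda_j=\frac{\rho_j^2}{2\sigma^2}\quad(j\in\Z),\qquad
u_n(k)=\frac{\lambda^{*n}(k)}{n!},\qquad
w_m(k)=\sum_{2\leq n<m}u_n(k),
\end{equation}
where $m\in\{3,4,\ldots,\infty\}$. Set
\[R_m=\sum_{k\geq1}\min\left(\rho_k^2,\;\frac{2\sigma^2}{N\,w_m(k)}\right).\]
With known rotations, $\theta_k$ could be estimated with variance $2\sigma^2/N$.
Thus $Nw_m(k)$ plays the role of an effective sample size at frequency $k$.

\begin{Theorem}[Minimax risk]\label{thm:main}
Fix $\gamma>1$ and $c_0>0$. There are constants $C_0,C,c>0$ such that if
$\sigma^2\geq c_0K$ and $N\geq C_0\sigma^6\log K$, then
\[cR_\infty\leq\MM\leq C\kappa R_\infty,\qquad
\kappa=1+\sigma^{-2}\exp\big(C(\log N)^{1/(2\gamma)}\big).\]
In particular, if $N\leq\sigma^B$ for a fixed $B$, then $\MM\asymp R_\infty$,
with constants depending also on $B$.
\end{Theorem}

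\begin{Theorem}[Minimax risk of moment estimators]\label{thm:moments}
Assume the conditions of Theorem \ref{thm:main} and fix an integer $m\geq3$. There
is $c_m>0$, depending only on $m$, such that if $2K\log N\leq D\leq N^{c_m}$, then
\[\MM_{m,D}\asymp R_m,\]
with constants depending also on $m$.
\end{Theorem}

Since $\kappa=N^{o(1)}$, the next formula gives the exponents of both risks. Let
\[p_d=\frac1{1+(d-1)^{1-\gamma}},\]
so that $p_d=(d-1)/d$ when $\gamma=2$.

\begin{Proposition}\label{prop:rate}
Assume the conditions of Theorem \ref{thm:main}. Suppose that $m$ is fixed and
finite, or that $m=\infty$ and $\sigma^2\geq K$. Then as $N\to\infty$, uniformly
in $K$ and $\sigma$,
\[R_m=N^{o(1)}\cdot K\inf_{3\leq d\leq m}
\left(\frac{\sigma^{2d}}{NK^{d-2}}\right)^{p_d},\]
where the infimum is over integers $d$.
\end{Proposition}

\begin{Theorem}[Minimax risk at fixed noise]\label{thm:fixed}
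Fix $K\geq2$ and $\sigma>0$, and let $N\to\infty$.
\begin{enumerate}[(a)]
\item If $\gamma>1$, then
\[\MM=\frac1N\exp\Big(\big(\gamma^{1/\gamma}(\gamma-1)^{1/\gamma-1}+o(1)\big)
(\log N)^{1/\gamma}(\log\log N)^{1-1/\gamma}\Big).\]
For fixed $m\geq3$ and $2K\log N\leq D\leq N^{c_m}$, we have
$\MM_{m,D}=N^{-p_m+o(1)}$.
\item If $0<\gamma\leq1$, then $\MM=N^{-1/2+o(1)}$. This exponent is attained by
a function of the empirical power spectrum and bispectrum.
\end{enumerate}
\end{Theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Normalization}

We assume $\sigma^2\geq c_0K$ from now on. Put $z=y/(\sqrt2\sigma)$ and
$a=\theta/(\sqrt2\sigma)$, which divides the loss by $2\sigma^2$. In law, one
sample is
\[z=g(\alpha)(a+\xi),\qquad \sqrt{\lambda_k}\leq|a_k|\leq A\sqrt{\lambda_k},\]
where the $\xi_k$ are independent circular complex Gaussians with
$\E|\xi_k|^2=1$. We call the allowed range of $a_k$ its \emph{annulus}. Write
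$s=K\lambda_0=K/(2\sigma^2)$ and $\Lambda=\sum_{j\in\Z}\lambda_j$. Then
$\Lambda\leq Cs$ and $s\leq C$. Directly from (\ref{eq:defs}), for every
$\gamma>0$ and $k\geq1$,
\begin{equation}\label{eq:crude}
\sup_j u_n(j)\leq\frac{\lambda_0\Lambda^{n-1}}{n!},\qquad
\lambda_k^2\leq\lambda_0\lambda_k\leq u_2(k)\leq w_m(k)\leq CK\lambda_0^2.
\end{equation}

\subsection{Convolution powers of the envelope}

The following three lemmas are proved in Appendix \ref{app:conv}. Their constants
do not depend on $m$.

\begin{Lemma}\label{lem:conv}
For every $\gamma>0$, $u_n(k)$ is symmetric and nonincreasing in $|k|$. If
$\gamma>1$, it is log-concave in $k$, and for all $k\geq0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:conv}
\frac{s^n}{nK\,n!}\,e^{-n(x/n+1)^\gamma}\leq u_n(k)\leq
\frac{(3s/\eta)^n}{K\,n!}\,e^{-(1-\eta)n(x/n)^\gamma}.
\end{equation}
\end{Lemma}

The next lemma says that the terms dominating $w_m(k)$ have $n=o(x)$.

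\begin{Lemma}\label{lem:few}
Let $\gamma>1$, $B\geq1$ and $\eta\in(0,1)$. For $x$ larger than a constant
depending also on $B$ and $\eta$,
\[\sum_{\eta x<n<m}B^nu_n(k)\leq\eta\,w_m(k).\]
Consequently, if $\psi\geq1$ is nondecreasing and $\psi(n)\leq B^n$, then for
large $x$,
\begin{equation}\label{eq:psi}
\sum_{2\leq n<m}\psi(n)u_n(k)\leq2\psi(x)\,w_m(k).
\end{equation}
\end{Lemma}

Let $\cP_k$ be the set of multi-indices
$\nu=(\nu_1,\ldots,\nu_{\lfloor2k/3\rfloor})$ with $\sum_jj\nu_j=k$ and
$|\nu|<m$. These are the partitions of $k$ into fewer than $m$ parts, none larger
than $2k/3$. They carry a constant fraction of $w_m(k)$.

\begin{Lemma}\label{lem:positive}
Let $\gamma>1$. For $x$ larger than a constant,
$\sum_{\nu\in\cP_k}\lambda^\nu/\nu!\geq c\,w_m(k)$.
\end{Lemma}

\section{Method-of-moments estimator of arbitrary order}\label{sec:upper}

The upper bounds in Theorems \ref{thm:main} and \ref{thm:moments} are special
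cases of the following result.

\begin{Theorem}\label{thm:upper}
Assume the conditions of Theorem \ref{thm:main}, and let $3\leq m\leq\infty$. The
estimator of Section \ref{sec:march} satisfies
\[\sup_{\theta\in\Theta_\gamma}\E_\theta L(\hat\theta,\theta)\leq C\kappa_mR_m,
\qquad\kappa_m=1+\sigma^{-2}\exp\Big(C\sqrt{m\wedge(\log N)^{1/\gamma}}\Big).\]
For finite $m$, it is an $(m,D)$-moment estimator for every $D\geq2K\log N$.
\end{Theorem}

\subsection{Estimating one frequency from lower frequencies}

Suppose we are given values $\tilde a_j$ for $j\leq2k/3$, each in its annulus. Set
$b_j=\sqrt{\lambda_j}\,\tilde a_j/|\tilde a_j|$, and define
\[H_k(z)=\sum_{\nu\in\cP_k}\frac{\overline b^{\,\nu}z^\nu}{\nu!},\qquad
X_k(z)=\frac{z_k\,\overline{H_k(z)}}{H_k(\tilde a)}.\]
Since $\overline{b_j}\tilde a_j\geq\lambda_j$, Lemma \ref{lem:positive} shows that
the denominator is real and at least $c\,w_m(k)$ for large $x$.

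We have $H_k(g(\alpha)z)=e^{\ii k\alpha}H_k(z)$. So $X_k$ is a rotation-invariant
polynomial of degree at most $m$, and its law may be computed at $z=a+\xi$ for any
representative $a$ of the true orbit. The polynomial $H_k$ is holomorphic and does
not involve $z_k$. Hence
\begin{equation}\label{eq:mean}
\E X_k=a_k\frac{\overline{H_k(a)}}{H_k(\tilde a)},\qquad
\E|X_k|^2=(1+|a_k|^2)\frac{\E|H_k(a+\xi)|^2}{H_k(\tilde a)^2}.
\end{equation}
Appendix \ref{app:upper} proves the next two lemmas. Both hold for $\gamma>1$ and
$x\geq x_0$, where $x_0\geq3$ is a sufficiently large integer constant.

\begin{Lemma}\label{lem:var}
$\E|X_k|^2\leq C\big(1+\lambda_0e^{C\sqrt{m\wedge x}}\big)/w_m(k)$.
\end{Lemma}

\begin{Lemma}\label{lem:bias}
$|\E X_k-a_k|^2\leq K^{-1}e^{-cx^\gamma}\sum_{j\leq2k/3}|\tilde a_j-a_j|^2$.
\end{Lemma}

Neither lemma requires $\tilde a$ to be close to $a$. The factors
$K^{-1}e^{-cx^\gamma}$ have a bounded sum over $k$, so errors are amplified by at
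most a constant as we move up in frequency.

\subsection{Marching in blocks}\label{sec:march}

To start the procedure we use the following result of
\citet[Theorems 2.1 and 4.1, with $\beta=0$]{dou}.

\begin{Proposition}\label{prop:pilot}
Fix $c',\underline c,\overline c>0$. There is a constant $C$, depending only on
these, with the following property. Consider the model restricted to frequencies
$k\leq K'$, where $K'\geq2$ and $\underline c\leq|\theta_k|\leq\overline c$. If
$\sigma^2\geq c'K'$ and $N\geq C\sigma^6\log K'$, then some function of the
empirical power spectrum and bispectrum has risk at most $C\sigma^6/N$.
\end{Proposition}

The product $\lambda_kw_m(k)$ is nonincreasing in $k$. Let $k_0$ be the largest
$k$ with $N\lambda_kw_m(k)\geq1$. For $k\leq2x_0K$, (\ref{eq:conv}) gives
$\lambda_ku_2(k)\geq cK/\sigma^6$. For all $k$, (\ref{eq:crude}) gives
$\lambda_kw_m(k)\leq Ce^{-x^\gamma}$. Hence, if $C_0$ is large,
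\begin{equation}\label{eq:cutoff}
2x_0K\leq k_0\leq K(2\log N)^{1/\gamma}\leq2K\log N.
\end{equation}
Set $k_{r+1}=\lfloor2k_r/3\rfloor$, and let $I$ be the first index with
$k_I\leq2x_0K$. Reserve half of the samples for a pilot estimate. From the rest,
take disjoint batches of sizes $N_r=\lfloor(N/10)(4/5)^r\rfloor$ for
$0\leq r<I$. For these $r$ we have $(3/2)^r\leq2\log N$, so
$N_r\geq cN(4/5)^r$. The estimator is as follows.

\begin{enumerate}
\item Apply Proposition \ref{prop:pilot} to the reserved samples with
$K'=2x_0K$. Keep the first $k_I$ coordinates, normalize them, and move each to a
nearest point of its annulus. Call the results $\hat a_1,\ldots,\hat a_{k_I}$.
\item For $r=I-1,\ldots,0$ and each $k\in(k_{r+1},k_r]$, form $X_k$ with
$\tilde a=\hat a$ and average it over batch $r$. Let $\hat a_k$ be a point of the
annulus nearest to this average.
\item Set $\hat a_k=0$ for $k>k_0$, and return $\hat\theta=\sqrt2\sigma\hat a$.
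\end{enumerate}
In Step 2 we have $k\geq x_0K$ and $\lfloor2k/3\rfloor\leq k_{r+1}$. So the
lemmas apply, and the coefficients of $X_k$ depend only on batches used earlier.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The last assertion follows from (\ref{eq:cutoff}). Let $E_r$ be the expected loss
of $\hat a$ on the frequencies $k\leq k_r$. Moving a coordinate to a nearest point
of its annulus at most doubles its distance to any point of the annulus. By
Proposition \ref{prop:pilot} and (\ref{eq:crude}),
\[E_I\leq\frac{C\sigma^4}N\leq\frac{C'}N\sum_{k\leq K}\frac1{w_m(k)}.\]

Now condition on the samples used before batch $r$. Choose the representative $a$
of the true orbit that is closest to $\hat a$ on the frequencies
$k\leq k_{r+1}$, and use it also to bound the loss on $k\leq k_r$. Lemmas
\ref{lem:var} and \ref{lem:bias}, with (\ref{eq:cutoff}), give
\[E_r\leq\bigg(1+\frac4K\sum_{k_{r+1}<k\leq k_r}e^{-c(k/K)^\gamma}\bigg)E_{r+1}
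+\frac{C\kappa_m}{N_r}\sum_{k\leq k_r}\frac1{w_m(k)}.\]
The product over $r$ of the factors in parentheses is bounded by a constant. Let
$V=\sum_{k\leq k_0}1/w_m(k)$. Since $1/w_m(k)$ is nondecreasing, the last sum in
the display is at most $(k_r/k_0)V\leq(2/3)^rV$. Therefore
\[E_0\leq CE_I+\frac{C\kappa_mV}N\sum_{r\geq0}(5/6)^r\leq\frac{C'\kappa_mV}N.\]
The frequencies above $k_0$ add at most $A^2\sum_{k>k_0}\lambda_k$. By the choice
of $k_0$, we have $V/N+\sum_{k>k_0}\lambda_k=R_m/(2\sigma^2)$, which completes the
proof.
\end{proof}

\begin{Remark}
For $m=\infty$, $H_k(z)$ is the coefficient of $t^k$ in
$\exp(\sum_{j\leq2k/3}\overline{b_j}z_jt^j)$, and can be evaluated in $O(k^2)$
arithmetic operations. Appendix A.5 of \citet{dou} gives a polynomial-time pilot
when $N\gtrsim K^2\sigma^6\log K$. In that range the whole procedure takes
polynomial time.
\end{Remark}

\section{Minimax lower bounds}\label{sec:lower}

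In this section $\gamma>0$ is arbitrary, and all signals satisfy
$|a_j|^2=\lambda_j$ for every $j$. Let $P_a$ be the law of one sample. Its density
with respect to the pure noise law $P_0$ satisfies
\begin{equation}\label{eq:LR}
\cL_a(z)=\E_\alpha\exp\big(2\Re\langle z,g(\alpha)a\rangle-\|a\|^2\big)
\geq e^{-\|a\|^2}\geq c,
\end{equation}
by Jensen's inequality. Fix a frequency $k$, and let $a(t)$ be $a$ with its $k$th
coordinate multiplied by $e^{\ii t}$. Write $\dot\cL=\partial_t\cL_{a(t)}$. Let
$\Pi_m$ be the orthogonal projection in $L^2(P_0)$ onto the closed span of
polynomials of degree at most $m$, with $\Pi_\infty$ the identity. Appendix
\ref{app:lower} proves the following three lemmas.

\begin{Lemma}\label{lem:score}
For $3\leq m\leq\infty$ and all $t$, we have
$\E_0(\Pi_m\dot\cL)^2\leq C\lambda_kw_m(k)$.
\end{Lemma}

This controls how fast the \emph{population} moments move with $t$. The law of
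the empirical moments could carry further information, for instance in its
covariance. The next lemma bounds this excess by a quantity that does not grow
with $N$.

\begin{Lemma}\label{lem:TV}
Let $m<\infty$, and let $T$ be the collection of batch moments available to an
$(m,D)$-moment estimator. The total variation distance between the laws of $T$
under $a$ and under $a(t)$ is at most
\[C|t|\big(N\lambda_kw_m(k)+D^{C_1}\lambda_k\big)^{1/2}.\]
Here $C$ depends also on $m$, and $C_1$ depends only on $m$.
\end{Lemma}

The last lemma removes the rotation from the loss.

\begin{Lemma}\label{lem:anchor}
If $a_j=a_j'$ for all $j\leq K$, then $L(a,a')\geq c\|a-a'\|^2$.
\end{Lemma}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:moments}, lower bounds]
Take $m=\infty$ for Theorem \ref{thm:main}. For a small constant $c_1\in(0,1)$, set
\[t_k=c_1\min\big(1,(N\lambda_kw_m(k))^{-1/2}\big).\]
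Fix $K''>K$. For $\tau\in\{0,1\}^{\{K+1,\ldots,K''\}}$, let
$a_k^\tau=\sqrt{\lambda_k}e^{\ii\tau_kt_k}$, with $\tau_k=0$ for all other $k$.

Suppose $\tau$ and $\tau'$ differ only at $k$. If $m=\infty$, then (\ref{eq:LR})
and Lemma \ref{lem:score} give
\[\chi^2(P_{a^\tau}\|P_{a^{\tau'}})\leq C\,\E_0(\cL_{a^\tau}-\cL_{a^{\tau'}})^2
\leq C't_k^2\lambda_kw_\infty(k)\leq C'c_1^2/N.\]
For small $c_1$, the two laws of the $N$ samples are then within total variation
distance $1/2$. If $m<\infty$, the bound $w_m(k)\geq\lambda_k^2$ gives
\[\lambda_kt_k^2\leq c_1^2\min\big(\lambda_k,1/(N\lambda_k^2)\big)\leq c_1^2N^{-1/3}.\]
Taking $c_m=1/(3C_1)$, Lemma \ref{lem:TV} yields the same conclusion for the two
laws of $T$.

We now apply Assouad's argument. Given an estimator $\hat a$, let $\hat\tau$
minimize $L(\hat a,a^{\tau})$ over $\tau$. Since $\sqrt L$ satisfies the triangle
inequality, Lemma \ref{lem:anchor} gives
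\[4L(\hat a,a^\tau)\geq L(a^{\hat\tau},a^\tau)
\geq c\sum_k\lambda_kt_k^2\,\mathbf 1\{\hat\tau_k\neq\tau_k\}.\]
When $\tau$ is uniform, each event $\{\hat\tau_k\neq\tau_k\}$ has probability at
least $1/4$. Letting $K''\to\infty$, the normalized minimax risk is at least
\[c\sum_{k>K}\min\big(\lambda_k,1/(Nw_m(k))\big).\]
For $k\leq K$ we have $\lambda_k\leq C\lambda_{k+K}$ and $w_m(k)\geq w_m(k+K)$.
Including these frequencies therefore changes the sum by at most a constant
factor. Multiplying by $2\sigma^2$ gives the lower bound $cR_m$.
\end{proof}

The argument shows that $\MM\geq cR_\infty$ for every $\gamma>0$ and every $N$.

\section{Evaluation of the rates}\label{sec:eval}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Put $Q_d=NK^{d-2}/\sigma^{2d}$, $\cE_d=Q_d^{-p_d}$ and
$\cE=\inf_{3\leq d\leq m}\cE_d$. Constants may depend on $m$ when it is finite.
Under either hypothesis, $Q_3\geq1$ and $Q_d\leq CN$ for $d\leq m$. So
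$c/N\leq\cE\leq1$. Note that
\[R_m=\sum_{k\geq1}e^{-x^\gamma}\min\big(1,1/(N\lambda_kw_m(k))\big).\]
Fix $\eta\in(0,1/3)$. From (\ref{eq:conv}) and the inequality
$(v+1)^\gamma\leq(1+\eta)v^\gamma+C_\eta$, we get
\begin{equation}\label{eq:Qd}
c_{d,\eta}\,Q_d\,e^{-(1+\eta)x^\gamma/p_d}\leq N\lambda_ku_{d-1}(k)
\leq\frac{(3/\eta)^{d-1}}{(d-1)!}\,Q_d\,e^{-(1-\eta)x^\gamma/p_d}.
\end{equation}

For the upper bound, use $\min(1,1/v)\leq v^{-(1-\eta)p_d}$. For each $d\leq m$,
this gives
\[R_m\leq C_{d,\eta}\,\cE_d^{1-\eta}\sum_{k\geq1}e^{-\eta^2x^\gamma}
\leq C_{d,\eta}'N^\eta K\cE_d.\]
This suffices for finite $m$. If $m=\infty$ and $\sigma^2\geq K$, choose $d_0$
with $p_{d_0}\geq1-\eta$. For $d>d_0$ we have $Q_d\leq Q_{d_0}\leq N$. So either
$\cE_d\geq1\geq\cE_3$, or $\cE_d\geq1/Q_{d_0}\geq N^{-\eta}\cE_{d_0}$. Restricting
the infimum to $d\leq d_0$ thus costs at most a further factor $N^\eta$.

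For the lower bound, define $x_1\geq0$ by $e^{-(1-\eta)x_1^\gamma}=\cE$. For
$x\geq x_1$, summing (\ref{eq:Qd}) over $d$ gives
$N\lambda_kw_m(k)\leq e^{3/\eta}$. The $K$ frequencies with $x_1<x\leq x_1+1$
then yield
\[R_m\geq c_\eta Ke^{-(x_1+1)^\gamma}\geq c_\eta'K\cE^{(1+\eta)/(1-\eta)}
\geq c_\eta''N^{-3\eta}K\cE.\]
Since $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $c_0=\sigma^2/K$, and allow constants to depend on $K$ and $\sigma$.

(a) The claim about $\MM_{m,D}$ follows from Theorem \ref{thm:moments} and
Proposition \ref{prop:rate}, because $p_d$ increases with $d$. For $\MM$, we first
show that as $k\to\infty$,
\begin{equation}\label{eq:wasymp}
\log\frac1{w_\infty(k)}=(h+o(1))\,x(\log x)^{1-1/\gamma},\qquad
h=\min_{v>0}(v+v^{1-\gamma})=\gamma(\gamma-1)^{1/\gamma-1}.
\end{equation}
The lower bound in (\ref{eq:conv}) gives
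$\log(1/w_\infty(k))\leq n\log n+Cn+n(x/n+1)^\gamma$ for all $n\geq2$. Taking
$n=\lceil vx(\log x)^{-1/\gamma}\rceil$ with the optimal $v$ proves one direction.
The upper bound in (\ref{eq:conv}) and $n!\geq(n/e)^n$ give
\[w_\infty(k)\leq\Big(\sum_{n\geq2}C_\eta^nn^{-\eta n}\Big)
\exp\Big(-(1-\eta)\min_{n\geq2}\big(n\log n+x^\gamma n^{1-\gamma}\big)\Big).\]
If $n\leq x/\log x$, then $x^\gamma n^{1-\gamma}\geq x(\log x)^{\gamma-1}$, which
is of larger order than $x(\log x)^{1-1/\gamma}$. Otherwise
$\log n\geq(1-o(1))\log x$, and the expression being minimized is at least
$(h-o(1))x(\log x)^{1-1/\gamma}$. This proves (\ref{eq:wasymp}).

In particular $\log(1/w_\infty(k))=o(x^\gamma)$. So the cutoff $k_0$ of Section
\ref{sec:march} satisfies $k_0/K\sim(\log N)^{1/\gamma}$. By its definition and
the bound $\sum_{k>k_0}\rho_k^2\leq C\rho_{k_0+1}^2$,
\[\frac c{Nw_\infty(k_0)}\leq R_\infty\leq\frac{Ck_0}{Nw_\infty(k_0+1)}.\]
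Substitute (\ref{eq:wasymp}), using $\log(k_0/K)\sim\gamma^{-1}\log\log N$. The
claim then follows from Theorem \ref{thm:main}, since
$\log\kappa=O((\log N)^{1/(2\gamma)})$.

(b) If $\gamma\leq1$ and $j_1+\cdots+j_n=k$, then
$\sum_l|j_l/K|^\gamma\geq x^\gamma$. Hence, for $\eta\in(0,1)$,
\[w_\infty(k)\leq e^{-(1-\eta)x^\gamma}
\exp\Big(\lambda_0\sum_{j\in\Z}e^{-\eta|j/K|^\gamma}\Big)=C_\eta\rho_k^{2(1-\eta)}.\]
Let $k$ be the first frequency with $\rho_k^2\leq N^{-1/2}$. Then
$\rho_k^2\geq cN^{-1/2}$, and this single term gives
$\MM\geq cR_\infty\geq c_\eta N^{-(1+\eta)/2}$.

For the upper bound we use ordinary frequency marching. Rotate the signal so that
$\theta_1>0$. For $j\geq2$, the sample mean $\hat B_j$ of
$y_j\overline{y_1y_{j-1}}$ has expectation
$B_j=\theta_j\overline{\theta_1\theta_{j-1}}$ and variance at most $C/N$. The
product $\prod_{j=2}^k\hat B_j/|\hat B_j|$ estimates $\theta_k/|\theta_k|$ with
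error at most $2\sum_{j=2}^k|\hat B_j-B_j|/|B_j|$. Its mean squared error is
therefore at most $Ck^2/(N\rho_k^4)$. The estimate
$(N^{-1}\sum_i|y_k^{(i)}|^2-2\sigma^2)_+^{1/2}$ of $|\theta_k|$ has mean squared
error at most $C/(N\rho_k^2)$. The product $\hat\theta_k$ of these two estimates
thus satisfies
\[\E|\hat\theta_k-\theta_k|^2\leq Ck^2/(N\rho_k^2).\]
Use it for the $O((\log N)^{1/\gamma})$ frequencies with $\rho_k^2>N^{-1/2}$, and
estimate the other coefficients by zero. The risk is at most $N^{-1/2+o(1)}$.
\end{proof}

\appendix

\section{Proofs for convolution powers}\label{app:conv}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
A summable sequence that is symmetric and nonincreasing in $|k|$ is a nonnegative
combination of indicators of symmetric intervals. The convolution of two such
indicators is again symmetric and nonincreasing in $|k|$. This proves the first
claim. For $\gamma>1$ the sequence $\lambda$ is log-concave, and convolution on
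$\Z$ preserves log-concavity.

For the lower bound, consider the $K^n$ tuples $(j_1,\ldots,j_n)$ whose entries
lie in $\{\lceil k/n\rceil,\ldots,\lceil k/n\rceil+K-1\}$. Each satisfies
$\prod_l\lambda_{j_l}\geq\lambda_0^ne^{-n(x/n+1)^\gamma}$ and has sum in
$[k,k+nK)$. By monotonicity, these products add up to at most
$nK\lambda^{*n}(k)$.

For the upper bound, convexity gives $\sum_l|j_l/K|^\gamma\geq n(x/n)^\gamma$
whenever $\sum_lj_l=k$. So
\[\lambda^{*n}(k)\leq\lambda_0^ne^{-(1-\eta)n(x/n)^\gamma}
\Big(\sum_{j\in\Z}e^{-\eta|j/K|^\gamma}\Big)^{n-1}.\]
The last sum is at most $1+2K\eta^{-1/\gamma}\Gamma(1+1/\gamma)\leq3K/\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
Let $n_0=\lfloor\eta x/2\rfloor$. For large $x$, we have
$n_0\geq\max(2,\eta x/4)$. If the sum is nonempty, then $n_0<m$, and
(\ref{eq:conv}) gives
\[w_m(k)\geq u_{n_0}(k)\geq\frac{(c_\eta s)^{n_0}}{K\,n_0!}.\]
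For $n>\eta x\geq2n_0$, use $u_n(k)\leq(3s)^n/(K\,n!)$ and $s\leq C$ to obtain
\[\frac{B^nu_n(k)}{w_m(k)}\leq C_{B,\eta}^n\frac{n_0!}{n!}
\leq\frac{C_{B,\eta}^n}{\lceil n/2\rceil!}.\]
The right side is summable in $n$, so its sum over $n>\eta x$ tends to zero as
$x\to\infty$. To get (\ref{eq:psi}), take $\eta=1/2$ and split the sum at $x/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
Give each integer tuple $(j_1,\ldots,j_n)$ with sum $k$ and $2\leq n<m$ the weight
$\prod_l\lambda_{j_l}/n!$. The total weight is $w=w_m(k)$. The sum in the lemma is
the weight of the tuples with all entries in $[1,2k/3]$. Below, $o(\cdot)$ refers
to $x\to\infty$ and is uniform in $K,\sigma,m$. By (\ref{eq:conv}) with $n=2$,
\begin{equation}\label{eq:single}
s\lambda_k\leq4e^{2(x/2+1)^\gamma-x^\gamma}u_2(k)=o(w).
\end{equation}

{\bf Zero entries.} Let $w'$ be the weight of the tuples with no zero entry.
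Inserting $l$ zeros into such a tuple in all possible ways multiplies its weight
by $\lambda_0^l/l!$. Every tuple arises by this operation from a tuple counted in
$w'$, or from the one-term tuple $(k)$. Thus
$w\leq e^{\lambda_0}w'+(e^{\lambda_0}-1)\lambda_k$. Since
$\lambda_0\leq s\leq C$, (\ref{eq:single}) gives $w'\geq(c-o(1))w$.

{\bf Negative entries.} The tuples with a negative entry have weight at most
\[\sum_{1\leq n<m-1}\ \sum_{j\geq1}\lambda_ju_n(k+j).\]
The term $n=1$ is at most $\Lambda\lambda_k=o(w)$. Fix a small $\eta>0$. By
monotonicity and Lemma \ref{lem:few}, the terms with $n>\eta x$ contribute at most
$\Lambda\eta w$ for large $x$. For $2\leq n\leq\eta x$, (\ref{eq:conv}) gives
\[\frac{u_n(k)}{u_n(0)}\leq n(6e)^ne^{-n(x/n)^\gamma/2}\leq e^{-Sx},\qquad
S=\tfrac12\eta^{1-\gamma}-4.\]
By log-concavity,
\[u_n(k+j)\leq\big(u_n(k)/u_n(0)\big)^{j/k}u_n(k)\leq e^{-Sj/K}u_n(k).\]
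These terms therefore contribute at most $(s/S)w$. Since $S\to\infty$ as
$\eta\to0$, the tuples with a negative entry have weight $o(w)$.

{\bf Large entries.} Consider tuples with positive entries and $j_1>2k/3$. Let
$l=j_1+j_2\in(2k/3,k]$ and $v=l/K$. Given $l$, there are at most $Kv$ choices of
$(j_1,j_2)$, and each has $j_1\geq2l/3$. By convexity, the sum of
$\lambda_{j_1}\lambda_{j_2}$ over these choices is at most
\[Kv\lambda_0^2\exp\big(-[(2/3)^\gamma+(1/3)^\gamma]v^\gamma\big).\]
On the other hand, $\lambda^{*2}(l)\geq\frac12K\lambda_0^2e^{-2(v/2+1)^\gamma}$.
Since $(2/3)^\gamma+(1/3)^\gamma>2^{1-\gamma}$, the displayed quantity is at most
$e^{-cx^\gamma}\lambda^{*2}(l)$ for large $x$. Now sum over the remaining entries,
and over the $n$ possible positions of the large entry. By (\ref{eq:psi}), the
total weight is at most
\[e^{-cx^\gamma}\sum_{2\leq n<m}nu_n(k)\leq2xe^{-cx^\gamma}w=o(w).\]

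Subtracting the last two contributions from $w'$ proves the lemma.
\end{proof}

\section{Proofs for the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The binomial theorem gives
\[H_k(a+\xi)=\sum_\mu\frac{\overline b^{\,\mu}\xi^\mu}{\mu!}\,f_\mu,\qquad
f_\mu=\sum_{\omega:\,\mu+\omega\in\cP_k}\frac{\overline b^{\,\omega}a^\omega}{\omega!}.\]
The monomials $\xi^\mu$ are orthogonal, with $\E|\xi^\mu|^2=\mu!$. Hence
\[\E|H_k(a+\xi)|^2=\sum_\mu\frac{\lambda^\mu}{\mu!}|f_\mu|^2.\]
If $\mu\in\cP_k$, then $f_\mu=1$. Otherwise
$|f_\mu|\leq\sum_{l\geq1}A^lf_{\mu,l}$, where
\[f_{\mu,l}=\sum_{|\omega|=l,\ \mu+\omega\in\cP_k}\frac{\lambda^\omega}{\omega!}
\leq u_l\Big(k-\sum_jj\mu_j\Big)\leq\frac{\lambda_0\Lambda^{l-1}}{l!}.\]
For these $\mu$, Cauchy--Schwarz gives
\[|f_\mu|^2\leq\sum_{l\geq1}(2A^2)^lf_{\mu,l}^2
\leq\lambda_0\sum_{l\geq1}\frac{C^l}{l!}f_{\mu,l}.\]
By Vandermonde's identity,
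\[\sum_\mu\frac{\lambda^\mu}{\mu!}f_{\mu,l}
=\sum_{\nu\in\cP_k}\frac{\lambda^\nu}{\nu!}\binom{|\nu|}l.\]
Also $\sum_l\binom nlC^l/l!\leq\sum_l(Cn)^l/(l!)^2\leq e^{2\sqrt{Cn}}$. Grouping
the multi-indices $\nu$ by $n=|\nu|$, we obtain
\[\E|H_k(a+\xi)|^2\leq\sum_{2\leq n<m}\big(1+\lambda_0e^{C'\sqrt n}\big)u_n(k)
\leq\big(1+2\lambda_0e^{C'\sqrt{m\wedge x}}\big)w_m(k).\]
The last step uses $n<m$ or (\ref{eq:psi}), whichever is better. The lemma follows
from (\ref{eq:mean}), since $|a_k|\leq C$ and $H_k(\tilde a)\geq c\,w_m(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $\Delta_j=\tilde a_j-a_j$ for $1\leq j\leq2k/3$. Write $H_k$ as a sum over
ordered tuples, and replace $a$ by $\tilde a$ one factor at a time. Both
$|b_ja_j|$ and $|b_j\tilde a_j|$ are at most $A\lambda_j$, so
\[|H_k(a)-H_k(\tilde a)|\leq\sum_{2\leq n<m}A^{n-1}
\sum_{j\leq2k/3}\sqrt{\lambda_j}\,|\Delta_j|\,u_{n-1}(k-j).\]
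Since $x\geq3$, we have $j+K\leq k$. By monotonicity,
\[nu_n(k)\geq\sum_{l=j}^{j+K-1}\lambda_lu_{n-1}(k-l)\geq K\lambda_{j+K}u_{n-1}(k-j).\]
Insert this bound, and apply (\ref{eq:psi}) with $\psi(n)=(2A)^n\geq nA^{n-1}$.
With Cauchy--Schwarz over $j$, this gives
\[|H_k(a)-H_k(\tilde a)|\leq2(2A)^xw_m(k)\,\frac{\sqrt k}K\,\|\Delta\|
\max_{j\leq2k/3}\frac{\sqrt{\lambda_j}}{\lambda_{j+K}}.\]
By (\ref{eq:mean}) and $H_k(\tilde a)\geq c\,w_m(k)$,
\[|\E X_k-a_k|^2\leq\frac{Cx(2A)^{2x}}K\,\|\Delta\|^2
\max_{j\leq2k/3}\frac{\lambda_k\lambda_j}{\lambda_{j+K}^2}.\]
With $v=j/K$, the last ratio equals $\exp(-x^\gamma-v^\gamma+2(v+1)^\gamma)$. It
increases in $v$, so it is at most $\exp(-(1-(2/3)^\gamma-o(1))x^\gamma)$. Since
$\gamma>1$, this absorbs the factor $Cx(2A)^{2x}$ for large $x$.
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:score}]
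Let $\cL_a^{[d]}$ be the degree-$d$ component in the Hermite expansion of $\cL_a$.
The generating function of the Hermite polynomials gives
\[\E_0\big[\cL_a^{[d]}\cL_{a'}^{[d]}\big]
=\frac1{d!}\,\E_\alpha\big(2\Re\langle g(\alpha)a,a'\rangle\big)^d.\]
For the pair $a(t),a(t')$, the quantity in parentheses is
\[F(\alpha)+2\lambda_k\big(\cos(k\alpha+t-t')-\cos k\alpha\big),\qquad
F(\alpha)=\sum_{j\neq0}\lambda_je^{\ii j\alpha}.\]
The components with $d\leq1$ do not depend on $t$. For $d\geq2$, apply
$\partial_t\partial_{t'}$ at $t'=t$ to get
\[\E_0\big(\dot\cL^{[d]}\big)^2
=\frac{2\lambda_k\,\E_\alpha[F^{d-1}\cos k\alpha]}{(d-1)!}
-\frac{2\lambda_k^2\,\E_\alpha[F^{d-2}(1-\cos2k\alpha)]}{(d-2)!}.\]
This vanishes for $d=2$. The $j$th Fourier coefficient of $F^n$ lies in
$[0,\lambda^{*n}(j)]$. So for $d\geq3$ the expression is at most
$2\lambda_ku_{d-1}(k)+2\lambda_k^2u_{d-2}(2k)$. Summing over $3\leq d\leq m$ and
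using monotonicity,
\[\E_0(\Pi_m\dot\cL)^2\leq2\lambda_kw_m(k)+2\lambda_k^2\big(\lambda_k+w_m(k)\big).\]
By (\ref{eq:crude}), this is at most $C\lambda_kw_m(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:TV}]
We may assume $k\leq D$, since otherwise the two laws coincide. Constants may
depend on $m$. The idea is to reproduce the effect of changing $t$ on the moments
by a small change of the noise.

Identify $\C^D$ with $\R^{2D}$, and let $\beta(t)$ be the first $D$ coordinates of
$\sqrt2a(t)$, so that $\|\dot\beta\|^2=2\lambda_k$. The rescaled samples have the
law of $g(\alpha_i)(\beta(t)+\eps_i)$, with $\eps_i$ standard normal in
$\R^{2D}$. Let $\Psi:\R^{2D}\to\R^q$ list the orthonormal Hermite polynomials of
degrees $1,\ldots,m$, where $q\leq(2D+1)^m$. Consider first a single batch of size
$M$. Its moments are equivalent to
\[T=\sum_{i=1}^M\Psi\big(g(\alpha_i)(\beta(t)+\eps_i)\big).\]
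Let $J_i\in\R^{q\times2D}$ be the Jacobian of the $i$th summand in $\eps_i$. Then
$\partial_tT=\sum_iJ_i\dot\beta$.

{\bf Integration by parts.} Let $U=(U_1,\ldots,U_M)$ be a smooth vector field in
$\eps=(\eps_1,\ldots,\eps_M)$, which may depend on the angles. Suppose that $U$ and
$\nabla U$ grow at most polynomially, and that
\begin{equation}\label{eq:transport}
\sum_iJ_iU_i=\sum_iJ_i\dot\beta.
\end{equation}
For smooth compactly supported $f$, Gaussian integration by parts gives
\[\partial_t\E f(T)=\E\langle\nabla_\eps[f(T)],U\rangle=\E[f(T)\,\delta(U)],\qquad
\delta(U)=\langle\eps,U\rangle-\operatorname{div}U.\]
We use the standard inequality \citep[Proposition 1.3.1]{nualart}
\[\E\,\delta(U)^2\leq\|U\|_{1,2}^2:=\E\|U\|^2+\E\|\nabla U\|_F^2.\]
For several batches we concatenate their vector fields, and the squared norms
$\|U\|_{1,2}^2$ add. There are at most $D$ batches, of total size at most $N$.
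After integrating in $t$ and taking the supremum over $|f|\leq1$, it therefore
suffices to solve (\ref{eq:transport}) with
\begin{equation}\label{eq:goal}
\|U\|_{1,2}^2\leq CM\lambda_kw_m(k)+CD^{C_2}\lambda_k,
\end{equation}
where $C_2$ depends only on $m$. We take $U=U^0+U^1$, where $U^0$ solves
(\ref{eq:transport}) in expectation and $U^1$ corrects the fluctuation.

{\bf The main term.} Let $G=\E J_iJ_i^\top$ and $\mu=\E J_i\dot\beta$. For
$v\in\R^q$, (\ref{eq:LR}) and the Gaussian Poincar\'e inequality give
\[v^\top Gv=\E_0\big[\cL_{a(t)}\|\nabla(v^\top\Psi)\|^2\big]\geq c_2\|v\|^2\]
for a constant $c_2>0$. Also $\mu=\E_0[\dot\cL\,\Psi]$, so Bessel's inequality and
Lemma \ref{lem:score} give $\|\mu\|^2\leq C\lambda_kw_m(k)$. Set
$U_i^0=J_i^\top G^{-1}\mu$. Given $\alpha_i$, this is a polynomial in $\eps_i$ of
degree at most $m-1$. Its Hermite expansion shows that
$\E\|\nabla U_i^0\|_F^2\leq(m-1)\E\|U_i^0\|^2$. Thus
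\[\|U^0\|_{1,2}^2\leq mM\,\mu^\top G^{-1}\mu\leq CM\lambda_kw_m(k).\]

{\bf The correction.} Define
\[W_i=\dot\beta-U_i^0,\qquad \hat e=\frac1M\sum_iJ_iW_i,\qquad
\hat G=\frac1M\sum_iJ_iJ_i^\top.\]
Let $\chi\in[0,1]$ be a fixed smooth function of $\|\hat G-G\|_F^2$ that equals $1$
when $\|\hat G-G\|_F\leq c_2/4$ and vanishes when $\|\hat G-G\|_F\geq c_2/2$. Set
\[U_i^1=J_i^\top(\chi\hat G^{-1})\hat e+(1-\chi)W_i.\]
Then $\sum_iJ_iU_i^1=M\hat e$, so $U^0+U^1$ solves (\ref{eq:transport}).

Write $Z=O_*(r)$ if, for each $p<\infty$, the $L^p$ norm of $\|Z\|$ is at most
$C_pD^{C_3}r$, with $C_3$ depending only on $m$. By H\"older's inequality, such
bounds can be multiplied. The entries of $J_i$ are polynomials of bounded degree,
and $\|\beta\|\leq C$. Hence $J_i$ and its first derivatives are $O_*(1)$. It
follows that $\mu$, $W_i$ and the first derivatives of $W_i$ are
$O_*(\sqrt{\lambda_k})$. Both $\hat e$ and $\hat G-G$ are averages of independent
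centered terms. The Marcinkiewicz--Zygmund inequality and direct differentiation
give
\[\hat e=O_*\big(\sqrt{\lambda_k/M}\big),\quad
\hat G-G=O_*(M^{-1/2}),\quad
\nabla_{\eps_j}\hat e=O_*\big(\sqrt{\lambda_k}/M\big),\quad
\nabla_{\eps_j}\hat G=O_*(1/M).\]
On the support of $\chi$ we have $\hat G\succeq(c_2/2)I$. So $\chi$ and
$\chi\hat G^{-1}$ (in operator norm) are bounded and Lipschitz as functions of
$\hat G$ (in Frobenius norm). Moreover
$1-\chi\leq C\|\hat G-G\|_F=O_*(M^{-1/2})$. The product rule now yields
\[U_i^1=O_*\big(\sqrt{\lambda_k/M}\big),\qquad
\nabla_{\eps_i}U_i^1=O_*\big(\sqrt{\lambda_k/M}\big),\qquad
\nabla_{\eps_j}U_i^1=O_*\big(\sqrt{\lambda_k}/M\big)\quad(j\neq i).\]
Summing the squares over $i$ and $j$ gives
$\|U^1\|_{1,2}^2\leq CD^{C_2}\lambda_k$. This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
For $|\alpha|\leq\pi$, we claim that
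\[\sum_{j=1}^K|e^{\ii j\alpha}-1|^2\geq cK(1\wedge K^2\alpha^2).\]
If $K|\alpha|\leq\pi$, the $j$th term is at least $(2j\alpha/\pi)^2$. Otherwise the
sum equals $2K+1-\sin((K+\frac12)\alpha)/\sin(\alpha/2)$, which is at least
$2K+1-\pi/|\alpha|\geq K$. This proves the claim. It follows that
\[\|a'-g(\alpha)a'\|^2\leq\sum_{j\geq1}\lambda_j(4\wedge j^2\alpha^2)
\leq C\lambda_0K(1\wedge K^2\alpha^2)
\leq C'\sum_{j=1}^K\lambda_j|e^{\ii j\alpha}-1|^2.\]
The last sum is at most $\|a-g(\alpha)a'\|^2$, because $a$ and $a'$ agree on
$j\leq K$. By the triangle inequality, $\|a-a'\|\leq C\|a-g(\alpha)a'\|$ for every
$\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Al-Ghattas et~al.(2025)]{alghattas}
O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso, and M.~Sweeney.
Functional multi-reference alignment via deconvolution. arXiv:2506.12201, 2025.

\bibitem[Balanov et~al.(2026)]{balanov}
A.~Balanov, T.~Bendory, and D.~Edidin.
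The generalized method of moments is (almost) statistically efficient in low-SNR
Gaussian latent-variable models. arXiv:2605.30095, 2026.

\bibitem[Bandeira et~al.(2020)]{bandeira}
A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet.
Optimal rates of estimation for multi-reference alignment.
\emph{Mathematical Statistics and Learning}, 2, 2020.

\bibitem[Barnett et~al.(2017)]{barnett}
A.~Barnett, L.~Greengard, A.~Pataki, and M.~Spivak.
Rapid solution of the cryo-EM reconstruction problem by frequency marching.
\emph{SIAM Journal on Imaging Sciences}, 10, 2017.

\bibitem[Bendory et~al.(2018)]{bendory}
T.~Bendory, N.~Boumal, C.~Ma, Z.~Zhao, and A.~Singer.
Bispectrum inversion with application to multireference alignment.
\emph{IEEE Transactions on Signal Processing}, 66, 2018.

\bibitem[Bigot and Gadat(2010)]{bigot}
J.~Bigot and S.~Gadat.
A deconvolution approach to estimation of a common shape in a shifted curves model.
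\emph{Annals of Statistics}, 38, 2010.

\bibitem[Dou et~al.(2022)]{dou}
Z.~Dou, Z.~Fan, and H.~Zhou.
Rates of estimation for high-dimensional multi-reference alignment.
arXiv:2205.01847, 2022.

\bibitem[Fan et~al.(2024)]{fan}
Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu.
Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM.
\emph{Annals of Statistics}, 52, 2024.

\bibitem[Gobet(2001)]{gobet}
E.~Gobet.
Local asymptotic mixed normality property for elliptic diffusion: a Malliavin
calculus approach. \emph{Bernoulli}, 7, 2001.

\bibitem[Katsevich and Bandeira(2023)]{katsevich}
A.~Katsevich and A.~S. Bandeira.
Likelihood maximization and moment matching in low SNR Gaussian mixture models.
\emph{Communications on Pure and Applied Mathematics}, 76, 2023.

\bibitem[Kreymer et~al.(2026)]{kreymer}
S.~Kreymer, A.~Balanov, and T.~Bendory.
A fast approximate maximum likelihood estimator for low SNR multi-reference
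alignment. arXiv:2601.04831, 2026.

\bibitem[Little et~al.(2026)]{little}
A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang.
Functional multi-target detection via bispectrum inversion. arXiv:2605.31579, 2026.

\bibitem[Najnudel et~al.(2023)]{najnudel}
J.~Najnudel, E.~Paquette, and N.~Simm.
Secular coefficients and the holomorphic multiplicative chaos.
\emph{Annals of Probability}, 51, 2023.

\bibitem[Nualart(2006)]{nualart}
D.~Nualart. \emph{The Malliavin Calculus and Related Topics}.
Springer, second edition, 2006.

\bibitem[Perry et~al.(2019)]{perry}
A.~Perry, J.~Weed, A.~S. Bandeira, P.~Rigollet, and A.~Singer.
The sample complexity of multireference alignment.
\emph{SIAM Journal on Mathematics of Data Science}, 1, 2019.

\bibitem[Romanov et~al.(2021)]{romanov}
E.~Romanov, T.~Bendory, and O.~Ordentlich.
Multi-reference alignment in high dimensions: sample complexity and phase transition.
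\emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.

\bibitem[Rosenthal and Henderson(2003)]{rosenthal}
P.~B. Rosenthal and R.~Henderson.
Optimal determination of particle orientation, absolute hand, and contrast loss in
single-particle electron cryomicroscopy.
\emph{Journal of Molecular Biology}, 333, 2003.

\end{thebibliography}

\end{document}
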